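# A SHORT PROOF OF THE EXPONENTIAL TURNPIKE PROPERTY OF OPTIMAL RELAXED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the exponential turnpike theorem of Lou and Wang for optimal relaxed control problems. The system is linear and controllable, and the running cost is $f(x)+g(u)$, where $f$ and $g$ are superlinear and of class $C^2$, and $f$ is convex and separates quadratically from its tangent plane at the optimal equilibrium state. The estimate covers the state and the adjoint function, uniformly for bounded initial data. The function $g$ need not be convex, and the invertibility of the system matrix is no longer assumed. The proof rests on one convexity inequality with a free parameter. That inequality also yields the integral and mean square turnpike properties when the superlinear costs are only $C^1$ and $f$ is strictly convex.

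**Mathematics Subject Classification.** 49J15, 49K15.

## 1. Introduction

A turnpike is a fast road which is worth joining on a long journey, even at the price of a detour at each end. In optimal control, the role of this road is played by the best steady state. A problem has a turnpike property if, over a long horizon, its optimal trajectories spend most of the time near that state.

The subject began in the theory of economic growth, with von Neumann [7] and with Dorfman, Samuelson and Solow [3]; see [13] for a survey. For controllable and observable linear quadratic problems, Porretta and Zuazua [8] bounded the distance from the optimal pair to the optimal steady pair by $C(e^{-\lambda t}+e^{-\lambda(T-t)})$. Trélat and Zuazua [12] obtained a local estimate of this form for nonlinear problems by linearizing the optimality system.

Lou and Wang [6] proved a global estimate for control costs which need not be convex. Classical optimal controls may then fail to exist, and the optimality system may admit no linearization. Their setting, which is also ours, is the system

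$$
\dot x(t)=Ax(t)+B\int_{\mathbb R^m}u\,\sigma(t)(\mathrm du),\quad t\in[0,T],\qquad x(0)=x_0, \tag{1.1}
$$

with the cost

$$
J_T(\sigma(\cdot);x_0)=\int_0^T\Big(f(x(t))+\int_{\mathbb R^m}g(u)\,\sigma(t)(\mathrm du)\Big)\mathrm dt .
$$

Here $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. Write $\mathcal M^1_+$ for the compactly supported probability measures on $\mathbb R^m$. A relaxed control is a map $\sigma:[0,T]\to\mathcal M^1_+$ whose supports lie, for almost every $t$, in one compact set (depending on $\sigma$), and for which $t\mapsto\int h\,\mathrm d\sigma(t)$ is measurable whenever $h$ is continuous. Two problems are compared.

**Problem $RP(x_0,T)$:** Minimize $J_T(\sigma(\cdot);x_0)$ over all relaxed controls.

**Problem $RQ$:** Minimize $f(x)+\int g\,\mathrm d\theta$ over all $(x,\theta)\in\mathbb R^n\times\mathcal M^1_+$ with $Ax+B\int u\,\theta(\mathrm du)=0$.

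We denote solutions by $(\bar x_T(\cdot),\bar\sigma_T(\cdot))$ and $(x^*,\theta^*)$, respectively. Under the assumptions made below, solutions exist by [6, Theorems 2.2 and 3.3]. We do not use this fact, since our estimates concern arbitrary solutions.

**Definition 1.1.** The *integral* and the *mean square turnpike properties* mean, respectively, that

$$
\frac1T\int_0^T\bar x_T(t)\,\mathrm dt\to x^*\qquad\text{and}\qquad\frac1T\int_0^T|\bar x_T(t)-x^*|^2\,\mathrm dt\to0\qquad\text{as }T\to+\infty .
$$

**Definition 1.2.** The *exponential turnpike property* means that, with constants $C_*,\lambda_*>0$ independent of $T$,

$$
|\bar x_T(t)-x^*|\le C_*\big(e^{-\lambda_*t}+e^{-\lambda_*(T-t)}\big),\qquad t\in[0,T].
$$

The main result of [6], Theorem 6.5 there, is the exponential estimate for both the state and the adjoint function. It assumes that $(A,B)$ is controllable, that $f$ and $g$ are superlinear and $C^2$, that $f$ is convex, and that for some $C_0>0$

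$$
f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\ge C_0|x-x^*|^2\qquad\text{for }|x-x^*|\le1. \tag{1.2}
$$

It further assumes that $A$ is invertible, that $f$ is strictly convex, and that $f_{xx}$ is positive definite in a punctured neighborhood of $x^*$. Theorem 5.1 below gives the same conclusion without these three further assumptions. In particular, it settles the case of a degenerate $A$, which was raised in [6, Section 8].

The proof in [6] first obtains uniform bounds from steering controls and Bellman's principle. It then establishes the integral property by compactness, followed by the mean square properties of the state and the adjoint function. It ends with an induction on nested intervals and a spectral splitting of $A$. Sun and Yuan [10] recently adapted this approach to strongly convex costs and uncontrollable systems, and an induction on nested intervals is also the method of [4]. Our proof needs none of these devices. A single pointwise inequality, (3.5), contains a free radius $r$. Large $r$ gives the uniform bounds, and small $r$ gives a differential inequality from which the exponential decay is read off.

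**Remark 1.3.** Several ingredients are classical. The monotonicity of the product of the state and adjoint deviations goes back at least to Rockafellar [9]. This product was used to get exponential rates for mean field games in [2], and it was combined with observability in [8]. Observability is also applied to the adjoint function in [5, 6]. Our choice of a small radius is the usual argument for the cocoercivity of gradients (*cf.* [1]). Bounding an energy by its derivative along shrinking domains is familiar from Saint-Venant's principle [11]. What we add is the use of (3.5) at all scales for relaxed controls, and especially the resulting proof of uniform boundedness by absorption.

Sections 2 and 3 derive the optimality conditions and the two basic inequalities. Section 4 treats uniform boundedness and the two averaged turnpike properties. Section 5 proves the exponential turnpike property, using only Theorem 4.1 from Section 4. An example and some comments are given in Sections 6 and 7.

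## 2. Relaxed optimization problem

The following assumptions are in force throughout the paper.

**(H1)** $(A,B)$ is controllable.

**(H2)** $f\in C^1(\mathbb R^n)$ and $g\in C^1(\mathbb R^m)$, with $f(x)/|x|\to+\infty$ and $g(u)/|u|\to+\infty$ at infinity.

**(H3)** $f$ is convex.

We begin with the multiplier rule for the stationary problem.

**Lemma 2.1.** *If $(x^*,\theta^*)$ solves Problem $RQ$, then there is $\psi^*\in\mathbb R^n$ such that $x^*$ minimizes $x\mapsto f(x)+\langle\psi^*,Ax\rangle$, and every point of $\operatorname{supp}\theta^*$ minimizes $u\mapsto g(u)+\langle\psi^*,Bu\rangle$.*

*Proof.* Let $\Phi(b)$ be the infimum of $f(x)+\int g\,\mathrm d\theta$ subject to $Ax+B\int u\,\theta(\mathrm du)=b$. By (H1), the map $(x,u)\mapsto Ax+Bu$ is onto, so $\Phi<+\infty$. By (H2) and (H3), $\Phi$ is bounded below and convex. Hence it has a subgradient $-\psi^*$ at $0$. Thus, for all $(x,\theta)\in\mathbb R^n\times\mathcal M^1_+$,

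$$
f(x)+\langle\psi^*,Ax\rangle+\int\big(g(u)+\langle\psi^*,Bu\rangle\big)\,\theta(\mathrm du)\ge\Phi(0),
$$

with equality at $(x^*,\theta^*)$. The two assertions follow by testing with $(x,\theta^*)$ and with $(x^*,\delta_u)$. □

Such a $\psi^*$ is called an *adjoint vector*. Fix any solution $(x^*,\theta^*)$ and any adjoint vector $\psi^*$, and put

$$
\begin{aligned}
F(\xi)&=f(x^*+\xi)-f(x^*)+\langle\psi^*,A\xi\rangle,\\
G(u)&=g(u)+\langle\psi^*,Bu\rangle-\min_{a\in\mathbb R^m}\big(g(a)+\langle\psi^*,Ba\rangle\big),\\
\Gamma(\eta)&=\int G(u+\eta)\,\theta^*(\mathrm du),\qquad\qquad
\omega(r)=\max_{|\xi|\le r}F(\xi)+\max_{|\eta|\le r}\Gamma(\eta).
\end{aligned}
$$

The functions $F$ and $G$ are nonnegative and superlinear, and $F$ is convex. Both $F$ and $\Gamma$ are $C^1$ and attain the minimum value $0$ at the origin. Therefore $\nabla f(x^*)=-A^\top\psi^*$, $\omega(0)=0$, and

$$
\omega(r)=o(r)\ \text{ as }r\to0^+;\qquad\omega(r)=O(r^2)\ \text{ as }r\to0^+\ \text{ if }f,g\in C^2 . \tag{2.1}
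$$

## 3. Optimal relaxed control problems

Let $X\subset\mathbb R^n$ be bounded, let $x_0\in X$ and $T>0$, and let $(\bar x_T,\bar\sigma_T)$ be any optimal pair of Problem $RP(x_0,T)$. Its *adjoint function* is the solution of

$$
\dot{\bar\psi}_T=-A^\top\bar\psi_T-\nabla f(\bar x_T),\qquad\bar\psi_T(T)=0 .
$$

All constants below depend only on $A,B,f,g,x^*,\theta^*,\psi^*$ and $X$. They never depend on $T$, on $x_0$ or on the optimal pair. The constant $C$ may change from line to line, and $C_r$ may also depend on $r$.

**Lemma 3.1.** *For almost every $t$, every point of $\operatorname{supp}\bar\sigma_T(t)$ minimizes $h_t(u)=g(u)+\langle\bar\psi_T(t),Bu\rangle$.*

*Proof.* Take $a\in\mathbb R^m$ and a measurable set $S\subseteq[0,T]$, and let $\nu(t)=\chi_S(t)(\delta_a-\bar\sigma_T(t))$. For $\varepsilon\in[0,1]$, the relaxed control $\bar\sigma_T+\varepsilon\nu$ has the trajectory $\bar x_T+\varepsilon\zeta$, where $\dot\zeta=A\zeta+B\int u\,\nu(\mathrm du)$ and $\zeta(0)=0$. Differentiate the cost at $\varepsilon=0^+$ and integrate by parts, noting that $\langle\bar\psi_T,\zeta\rangle$ vanishes at $0$ and $T$. This gives

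$$
0\le\int_0^T\Big(\langle\nabla f(\bar x_T),\zeta\rangle+\int g\,\mathrm d\nu(t)\Big)\mathrm dt=\int_S\Big(h_t(a)-\int h_t\,\mathrm d\bar\sigma_T(t)\Big)\mathrm dt .
$$

So, for almost every $t$, we have $\int h_t\,\mathrm d\bar\sigma_T(t)\le h_t(a)$ for all $a\in\mathbb Q^m$. The continuity of $h_t$ finishes the proof. □

Introduce the deviations

$$
y=\bar x_T-x^*,\qquad p=\bar\psi_T-\psi^*,\qquad v(t)=\int u\,\bar\sigma_T(t)(\mathrm du)-\int u\,\theta^*(\mathrm du),
$$

and set $w=\nabla F(y)$ and $q=B^\top p$. Then

$$
\dot y=Ay+Bv,\qquad\dot p=-A^\top p-w,\qquad y(0)=x_0-x^*,\qquad p(T)=-\psi^*. \tag{3.1}
$$

In this notation, Lemma 3.1 says that

$$
\text{every point of }\operatorname{supp}\bar\sigma_T(t)\text{ minimizes }u\mapsto G(u)+\langle q(t),u\rangle,\qquad\text{a.e. }t. \tag{3.2}
$$

Define

$$
D=\langle w,y\rangle-\langle q,v\rangle. \tag{3.3}
$$

By (3.1), $\frac{\mathrm d}{\mathrm dt}\langle p,y\rangle=-D$, and hence

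$$
\int_a^bD\,\mathrm dt=\langle p(a),y(a)\rangle-\langle p(b),y(b)\rangle,\qquad0\le a\le b\le T. \tag{3.4}
$$

The next lemma is the key to all that follows.

**Lemma 3.2.** *For almost every $t\in[0,T]$,*

$$
F(y)+\int G\,\mathrm d\bar\sigma_T(t)+r\big(|w|+|q|\big)\le D+\omega(r)\qquad\text{for all }r\ge0. \tag{3.5}
$$

*In particular, taking $r=0$, we have $D\ge\int G\,\mathrm d\bar\sigma_T(t)\ge0$.*

*Proof.* Fix $t$ at which (3.2) holds. Since $F$ is convex, for every $\xi\in\mathbb R^n$,

$$
F(y)+\langle w,\xi\rangle\le\langle w,y\rangle+F(\xi).
$$

By (3.2), for all $u,\eta\in\mathbb R^m$,

$$
\int\big(G(a)+\langle q,a\rangle\big)\,\bar\sigma_T(t)(\mathrm da)\le G(u+\eta)+\langle q,u+\eta\rangle .
$$

Integrating against $\theta^*(\mathrm du)$, we get

$$
\int G\,\mathrm d\bar\sigma_T(t)-\langle q,\eta\rangle\le-\langle q,v\rangle+\Gamma(\eta).
$$

Add the first and the last inequalities, and take $\xi$ and $\eta$ of length $r$ in the directions of $w$ and $-q$. □

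Controllability enters the estimates through the following standard fact.

**Lemma 3.3.** *If $I\subseteq[0,T]$ is a closed interval of length one, then*

$$
\max_I|y|\le C\int_I(|y|+|v|)\,\mathrm dt,\qquad\max_I|p|\le C\int_I(|w|+|q|)\,\mathrm dt. \tag{3.6}
$$

*If $J\subseteq[0,T]$ is a closed interval of length at least one, then*

$$
\int_J|p|^k\,\mathrm dt\le C\int_J(|w|+|q|)^k\,\mathrm dt,\qquad k=1,2. \tag{3.7}
$$

*Proof.* The first estimate follows from $\max_I|y|\le\int_I(|y|+|\dot y|)\,\mathrm dt$. For the second, let $I=[a,a+1]$ and write

$$
p(a+s)=e^{-sA^\top}p(a)+\rho(s),\qquad|\rho(s)|\le e^{\|A\|}\int_I|w|\,\mathrm dt,\qquad s\in[0,1].
$$

By (H1), $\zeta\mapsto\int_0^1|B^\top e^{-sA^\top}\zeta|\,\mathrm ds$ is a norm on $\mathbb R^n$. Therefore

$$
|p(a)|\le C\int_0^1|q(a+s)-B^\top\rho(s)|\,\mathrm ds\le C\int_I(|w|+|q|)\,\mathrm dt,
$$

and the formula for $p(a+s)$ gives (3.6). For (3.7), cover $J$ by unit subintervals so that almost every point is covered at most twice, and apply (3.6) and Hölder's inequality on each of them. □

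## 4. Integral and mean square turnpike properties

We first use (3.5) with a large radius.

**Theorem 4.1.** *Let (H1)–(H3) hold. There is a constant $C$ such that, for all $T>0$, all $x_0\in X$ and every optimal pair,*

$$
\max_{[0,T]}\big(|y|+|p|\big)\le C,\qquad\int_0^TD\,\mathrm dt\le C,\qquad\operatorname{supp}\bar\sigma_T(t)\subseteq\{|u|\le C\}\ \text{ a.e.}
$$

*Consequently, $w,q,v,\dot y$ and $\dot p$ are uniformly bounded almost everywhere.*

*Proof.* Let $K=\max_{[0,T]}(|y|+|p|)$. Since $y(0)$ and $p(T)$ are bounded, (3.4) gives

$$
\int_0^TD\,\mathrm dt\le CK. \tag{4.1}
$$

By superlinearity, $r|\xi|\le F(\xi)+C_r$ and $r|u|\le G(u)+C_r$ for every $r>0$. So (3.5) implies

$$
r\big(|y|+|v|+|w|+|q|\big)\le D+C_r. \tag{4.2}
$$

Choose a closed interval $I\subseteq[0,T]$ of length $\min\{1,T\}$ containing a point where $|y|+|p|=K$. Then

$$
K\le C+C\int_I\big(|y|+|v|+|w|+|q|\big)\,\mathrm dt .
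$$

For $T\ge1$ this follows from (3.6). For $T<1$ it follows by variation of constants in (3.1), starting from $y(0)$ and $p(T)$. Now (4.2), $D\ge0$ and (4.1) yield

$$
K\le C_r+\frac{C_1}{r}K,
$$

where $C_1>0$ does not depend on $r$. Taking $r=2C_1$ bounds $K$, and then (4.1) bounds the integral of $D$.

Finally, by (3.2), each $u\in\operatorname{supp}\bar\sigma_T(t)$ satisfies $G(u)\le G(0)+|q||u|$. As $q$ is bounded and $G$ is superlinear, these points lie in a fixed ball. □

A small radius gives the two averaged properties. The next theorem contains Theorems 4.2, 5.2, 5.7 and 5.9 of [6], and it is not needed in Section 5.

**Theorem 4.2.** *Let (H1) and (H2) hold, and let $f$ be strictly convex. Let $J\subseteq[0,T]$ be a closed interval of length $\ell$. As $\ell\to+\infty$, the quantities*

$$
\frac1\ell\int_J\big(|y|^2+|p|^2\big)\,\mathrm dt,\qquad\frac1\ell\int_Jy\,\mathrm dt,\qquad\frac1\ell\int_JBv\,\mathrm dt,\qquad\frac1\ell\int_J\Big(\int g\,\mathrm d\bar\sigma_T(t)-\int g\,\mathrm d\theta^*\Big)\mathrm dt
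$$

*tend to zero, uniformly in $J$, $T$, $x_0\in X$ and the optimal pair.*

*Proof.* Fix $\delta>0$. Strict convexity gives $\kappa=\min_{|\xi|=\delta}F(\xi)>0$. By (2.1), we can choose $r>0$ with $\omega(r)\le r\delta\le\kappa$. Convexity gives $F(\xi)\ge\kappa|\xi|/\delta\ge r|\xi|$ for $|\xi|\ge\delta$, so $r|y|\le F(y)+r\delta$. Thus (3.5) implies

$$
|y|+|w|+|q|\le\frac Dr+2\delta .
$$

By (3.7) and Theorem 4.1, for $\ell\ge1$,

$$
\frac1\ell\int_J(|y|+|p|)\,\mathrm dt\le\frac C{r\ell}+C\delta .
$$

Since $\delta$ is arbitrary and $y,p$ are bounded, the first two quantities tend to zero. So does the third, because $Bv=\dot y-Ay$. The integrand of the fourth equals $\int G\,\mathrm d\bar\sigma_T(t)-\langle\psi^*,Bv\rangle$, and $0\le\int G\,\mathrm d\bar\sigma_T(t)\le D$. Theorem 4.1 completes the proof. □

## 5. Exponential turnpike property

For the exponential rate we add one assumption.

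**(H4)** $f$ and $g$ are of class $C^2$, and there is $C_0>0$ such that $F(\xi)\ge C_0|\xi|^2$ for $|\xi|\le1$.

The last inequality is (1.2). It is also assumption (A6) of [6], because the quantity $V(x)-I^*$ used there equals $F(x-x^*)$.

**Theorem 5.1.** *Let (H1)–(H4) hold, and let $X\subset\mathbb R^n$ be bounded. There are $C_*,\lambda_*>0$ such that, for all $T>0$, all $x_0\in X$ and every optimal pair of Problem $RP(x_0,T)$,*

$$
|\bar x_T(t)-x^*|+|\bar\psi_T(t)-\psi^*|\le C_*\big(e^{-\lambda_*t}+e^{-\lambda_*(T-t)}\big),\qquad t\in[0,T].
$$

*Proof.* For $T<1$ the estimate follows from Theorem 4.1 by enlarging $C_*$. Let $T\ge1$, and write $z=(y,p)$.

**Step 1.** *$D$ dominates the squared deviations.*

By Theorem 4.1 and (2.1), there is a constant $M\ge1$ such that $|y|\le M$, $|w|+|q|\le M$, and $\omega(r)\le Mr^2$ for $0\le r\le1$. By (H4) and convexity, $F(y)\ge C_0\min\{|y|^2,|y|\}\ge C_0|y|^2/M$. Taking $r=(|w|+|q|)/(2M)$ in (3.5), we obtain

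$$
\frac{C_0}M|y|^2+\frac1{4M}\big(|w|+|q|\big)^2\le D\qquad\text{a.e.} \tag{5.1}
$$

**Step 2.** *The energy on $[s,T-s]$ decays exponentially.*

For $0\le s\le(T-1)/2$, let

$$
\mathcal E(s)=\int_s^{T-s}|z(t)|^2\,\mathrm dt .
$$

The interval of integration has length at least one. By (3.7), (5.1) and (3.4), there is a constant $C_2>0$ such that

$$
\mathcal E(s)\le C\int_s^{T-s}D\,\mathrm dt\le C_2\big(|z(s)|^2+|z(T-s)|^2\big)=-C_2\,\mathcal E'(s).
$$

At $s=0$, this and Theorem 4.1 show that $\mathcal E(0)\le C$. Hence

$$
\mathcal E(s)\le Ce^{-s/C_2}. \tag{5.2}
$$

**Step 3.** *The pointwise estimate.*

By Theorem 4.1, $z$ and $\dot z$ are bounded. So $|z|^3\le C|z|^2$ and $\big|\frac{\mathrm d}{\mathrm dt}|z|^3\big|\le C|z|^2$ almost everywhere. Since $[s,T-s]$ has length at least one,

$$
\max_{[s,T-s]}|z|^3\le\int_s^{T-s}\Big(|z|^3+\Big|\frac{\mathrm d}{\mathrm dt}|z|^3\Big|\Big)\mathrm dt\le C\,\mathcal E(s). \tag{5.3}
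$$

Given $t\in[0,T]$, take $s=\min\{t,\,T-t,\,(T-1)/2\}$. Then $t\in[s,T-s]$ and $s\ge\min\{t,T-t\}-\frac12$. From (5.2) and (5.3), with $\lambda_*=1/(3C_2)$,

$$
|z(t)|\le Ce^{-\lambda_*\min\{t,T-t\}}\le C\big(e^{-\lambda_*t}+e^{-\lambda_*(T-t)}\big).
$$

The theorem is proved. □

**Remark 5.2.** The hypotheses of [6, Theorem 6.5] include (H1)–(H4), so that theorem is a special case of Theorem 5.1. In Step 2 of its proof in [6], the spectrum of $A$ is split between the two open half-planes. This requires that $A$ have no eigenvalue on the imaginary axis, which invertibility does not guarantee. The proof above needs no condition on the spectrum, so it covers that case as well.

## 6. Example

**Example 6.1.** For $\alpha\in\mathbb R$, let

$$
A=\begin{pmatrix}0&1\\-\alpha&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad f(x)=|x|^2,\qquad g(u)=(u^2-1)^2 .
$$

Problem $RQ$ is solved by $x^*=0$ and $\theta^*=\frac12(\delta_1+\delta_{-1})$, with $\psi^*=0$. Assumptions (H1)–(H4) hold, so Theorem 5.1 applies for every $\alpha$. For $\alpha=0$ the matrix $A$ is singular, a case excluded from [6, Theorem 6.5]. For $\alpha=1$ it is invertible with eigenvalues $\pm i$, which is the situation of Remark 5.2.

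The function $q\mapsto\min_u(g(u)+qu)$ vanishes at $0$ and is at most $-|q|$. Thus the minimized Hamiltonian is not differentiable at the equilibrium, and a proof by linearization is not available.

## 7. Concluding remarks

In the absence of convexity, $g$ is still smooth enough for the argument. Translating the measure $\theta^*$ by $\eta$ raises the shifted cost $\int G\,\mathrm d\theta^*$ by only $\Gamma(\eta)=O(|\eta|^2)$, and this is what lets $D$ control $|B^\top p|^2$ in (5.1). Observability then controls the whole of $p$. No convergence of the controls is required, since their boundedness is enough for (5.3).

The rate $\lambda_*$ is not claimed to be optimal, and it may depend on $X$. The proof uses the convexity of $f$ and the freedom to translate controls in every direction. It therefore leaves open the questions in [6] about nonconvex state costs and about state or control constraints.
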